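# Short Selective Intervals Without Changing the CART Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomizing the splits of a regression tree shortens the selective confidence intervals for its leaf means, but it also changes the tree. We ask when that change is necessary. We introduce Margin-Randomized Trees (MRT), which sample each split according to the normalized margin by which it loses to its rivals. On every data set, the exact conditional intervals of MRT have endpoints within a prescribed ε standard errors of the Wald endpoints. For fixed depth, dimension and minimum leaf fraction, MRT returns exactly the CART tree with probability tending to one if and only if the winner's curse of the CART splits vanishes. When it does not vanish, no method with the same conditional guarantee and bounded intervals reproduces CART. For a single split, the smallest attainable probability of overruling CART is of order $n^{-1/2}$ at a jump and $n^{-1/6}$ for a linear signal, and MRT attains both rates. Adding i.i.d. noise to the gains cannot combine agreement at a jump with bounded intervals, whatever the noise distribution.

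## 1 Introduction

A regression tree fitted by CART (Breiman et al., 1984) divides a sample into subgroups and reports a mean for each. Because the responses chose the subgroups, confidence intervals for these means must account for the fit.

Two kinds of methods give coverage conditional on the fitted tree. Tree-Values (Neufeld et al., 2022) keeps the CART tree and accepts intervals that can be arbitrarily long. Randomized methods shorten the intervals and accept a different tree. The UV method (Rasines and Young, 2023) perturbs the responses, and the Randomized Regression Trees (RRT) of Bakshi et al. (2024) add independent Gaussian noise to the gain of every candidate split.

Bakshi et al. find empirically that a little noise shortens the intervals greatly at almost no cost in prediction error. Their finding suggests a sharper question.

> *Can the randomization keep the intervals short on every data set, and yet almost never change a single split of the CART tree?*

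We show that it can, determine for which signals, and find that the noise has to be added to something other than the gains. Our results are the following.

1. **Intervals.** MRT has an exact closed-form pivot. Its interval endpoints are always within ε standard errors of the Wald endpoints, for any sample size, design, depth and signal (Theorem 4.2).
2. **Agreement.** At fixed depth, dimension and minimum leaf fraction, MRT reproduces CART on every sequence of problems on which any method with the same guarantee and bounded intervals does so (Theorem 5.4). This includes every bounded regression function with a unique population tree (Corollary 5.5). For one split, its probability of overruling CART has the optimal order (Theorem 5.6).
3. **Separation.** No tuning of RRT, of its Gumbel version, or of the UV method both reproduces CART on a step function and admits bounded intervals (Theorem 5.7).

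## 2 Worked Example and Other Related Work

**Example.** Take one predictor $X_i=i$, one split, unit noise variance and minimum leaf size $n/6$. Consider all methods with exact conditional coverage whose intervals are never longer than a fixed number of standard errors. The table gives the order of the probability that the reported cut point differs from CART's. The entries are derived in Supplement A.

| Signal $\mu_i$ | MRT | Lower bound for every such method |
|---|---|---|
| Step, $1\{i>n/2\}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Ramp, $i/n$ | $n^{-1/6}$ | $n^{-1/6}$ |
| Staircase, $1\{i>n/3\}+1\{i>2n/3\}$ | $1$ | $1$ |

The step and the staircase explain why noise on the gains fails.

- On the step, the best cut beats its neighbor by $O(1)$ in sum of squares. Noise that preserves the CART cut must be no larger than this.
- On the staircase, two distant cuts compete. Moving a leaf mean by one standard error changes their difference by order $\sqrt n$, and the noise must blur a change of that size.

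A single noise distribution cannot do both. MRT gives each pair of splits its own scale.

**Other related work.** Kivaranovic and Leeb (2021) show that non-randomized polyhedral intervals typically have infinite expected length. Qu et al. (2026) obtain such lower bounds for all valid confidence sets in a Gaussian winner problem. Kivaranovic and Leeb (2024) bound the length after randomizing the response, with a bound that diverges as the added noise vanishes. Hybrid and locally simultaneous intervals (Andrews et al., 2024; Zrnic and Fithian, 2024) leave the selection unchanged, but they give up conditional coverage.

The closest results on agreement with the greedy choice are Claims 2 and 4 in the arXiv version of Zrnic and Jordan (2023), Proposition 3.1 of Bakshi and Panigrahi (2025), and Proposition 2.1 of Bakshi et al. (2026). Each needs the noise to be small relative to the gap between the winner and the runner-up. For CART that gap is $O(n^{-1/2})$ standard errors even on the step. Theorem 5.7 shows that i.i.d. noise small enough to preserve the cut cannot give bounded intervals.

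Several ingredients come from earlier work. MRT is an exponential mechanism (McSherry and Talwar, 2007), a device applied to tree inference by Bakshi and Panigrahi (2025). Its score is modeled on the generalized exponential mechanism of Raskhodnikova and Smith (2015) and on inverse sensitivity (Asi and Duchi, 2020). We normalize by the sensitivity of a difference of two scores, which for neighboring splits is far smaller than the sensitivity of either. The use of log-Lipschitz selection probabilities goes back to Tian and Taylor (2018). Proposition 5.2 is in the spirit of the winner-gap lemmas of Beier and Vöcking (2006), and Lemma B.1 is a covering bound on the Wills functional (Vitale, 1996; Mourtada, 2023). The exponent $1/6$ reflects the cube-root behavior of split points (Bühlmann and Yu, 2002; Banerjee and McKeague, 2007).

## 3 MRT algorithm and model fit

The design $X\in\mathbb R^{n\times p}$ is fixed, and $Y=\mu+\xi$ with $\xi\sim N(0,I_n)$ and $\mu\in\mathbb R^n$ unrestricted. The noise variance is known and scaled to one. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

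We identify a region with the set $P\subseteq[n]$ of observations in it. Fix a maximum depth $L$ and a minimum leaf size $m$. The candidate set $\chi_P$ consists of the distinct sets $A$ of the form $\{i\in P:X_{ij}\le t\}$ or $\{i\in P:X_{ij}>t\}$ with $|A|,|P\setminus A|\ge m$. We assume $\chi_{[n]}\neq\emptyset$. Each candidate has a contrast

$$\psi_A=\sqrt{\frac{|A|\,|P\setminus A|}{|P|}}\left(\frac{1_A}{|A|}-\frac{1_{P\setminus A}}{|P\setminus A|}\right).$$

This is a unit vector whose entries sum to zero, and $\|\psi_A\|_\infty\le m^{-1/2}$. The split reduces the sum of squares by $(\psi_A^\top Y)^2$. Since $\psi_{P\setminus A}=-\psi_A$, CART maximizes $\psi_A^\top Y$ over $\chi_P$.

A *tree* $S$ chooses a candidate $A$ at the root, then at the children $A$ and $P\setminus A$, and so on. A region is a leaf if it has depth $L$ or no candidates. The choices $A$ and $P\setminus A$ count as different, so a tree records which child is declared to have the larger mean. Forgetting this gives the *unsigned* tree. We write $\widehat S$ for the CART tree, which is almost surely unique.

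### 3.1 MRT algorithm

Define the *losing margin* of $A\in\chi_P$ by

$$d_A(y)=\max_{B\in\chi_P\setminus\{A\}}\frac{\sqrt m\,\big[(\psi_B-\psi_A)^\top y\big]_+}{\|\psi_B-\psi_A\|_1}.$$

Thus $A$ can catch up with any one rival if each response is allowed to move by $d_A(y)/\sqrt m$. The CART split has losing margin zero.

**Algorithm 1 (MRT with tolerance $\varepsilon>0$).** Set $\lambda=\varepsilon/(2L)$. Starting at the root, split each region $P$ that is not a leaf by drawing $A\in\chi_P$ with probability

$$\pi_P(A;Y)=\frac{e^{-\lambda d_A(Y)}}{\sum_{B\in\chi_P}e^{-\lambda d_B(Y)}}.$$

Return the resulting tree $\widetilde S$.

The denominator is at least one, so

$$\pi_P(A;y)\le e^{-\lambda d_A(y)}.\tag{1}$$

### 3.2 Fitted model

For a leaf $R$, put $\nu_R=1_R/\sqrt{|R|}$. The target is $\nu_R^\top\mu$, the leaf mean in units of its standard error.

When MRT overrules CART, it still chooses a good split. For comparison with the next bound, a balanced split with a fixed difference in means has a contrast of order $\sqrt{|P|}$.

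**Proposition 3.1.** *For every $y$, with probability at least $1-\delta$ over the randomization, every split $A$ of a region $P$ in $\widetilde S$ satisfies*

$$\max_{B\in\chi_P}\psi_B^\top y-\psi_A^\top y\le\frac{4L}{\varepsilon}\sqrt{\frac{|P|}{m}}\,\log\frac{2n^2p}{\delta}.$$

*Proof.* At most $n$ regions are split, each with at most $2np$ candidates. By (1) and a union bound, all selected losing margins are at most $\lambda^{-1}\log(2n^2p/\delta)$ with probability at least $1-\delta$. Now use $\|\psi_B-\psi_A\|_1\le2\sqrt{|P|}$. ∎

## 4 Exact pivot for inference

### 4.1 Conditional guarantees

Fix $\alpha\in(0,1/2)$ and let $P_\nu^\perp=I-\nu\nu^\top$. A *method* is any randomized map from $Y$ to a tree $S'$ and intervals $I_R$ for its leaves. We call it **$K$-short** if its intervals always have length at most $K$ and, for every $\mu$, tree $S$ and leaf $R$ of $S$,

$$\mathbb P_\mu\big[\nu_R^\top\mu\in I_R\mid S'=S,\ P^\perp_{\nu_R}Y\big]\ge1-\alpha\quad\text{a.s.}\tag{2}$$

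An *unsigned* method reports and conditions on the unsigned tree only, and is compared with the unsigned CART tree.

Tree-Values and RRT also condition on the projection. This is no restriction for intervals with exact coverage given the tree. With $\nu_R^\top\mu$ fixed, $P^\perp_{\nu_R}Y$ is complete and sufficient in the conditional model, so exact coverage for all $\mu$ implies (2) (Fithian et al., 2014).

### 4.2 The pivot and its intervals

Fix a tree $S$. Let $\nu$ be $\nu_R$ for one of its leaves, or $\psi_A$ for one of its splits. Put $y(t)=P_\nu^\perp Y+t\nu$ and

$$\Lambda(t)=\mathbb P[\widetilde S=S\mid Y=y(t)]=\prod_{(P,A)\in S}\pi_P(A;y(t)).$$

**Lemma 4.1.** *The function $\log\Lambda$ is $\varepsilon$-Lipschitz.*

*Proof.* Since $\|\nu\|_\infty\le m^{-1/2}$, Hölder's inequality makes each $d_A(y(t))$ 1-Lipschitz in $t$. The logarithm of each factor is therefore $2\lambda$-Lipschitz. A factor does not depend on $t$ if $\nu$ is constant on $P$, and this holds for all but at most $L$ split regions. ∎

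**Theorem 4.2.** *Define*

$$F(\theta)=\frac{\int_{-\infty}^{\nu^\top Y}\phi(t-\theta)\Lambda(t)\,dt}{\int_{-\infty}^{\infty}\phi(t-\theta)\Lambda(t)\,dt}.$$

*Given $\widetilde S=S$ and $P_\nu^\perp Y$, the pivot $F(\nu^\top\mu)$ is uniform on $(0,1)$. For every $Y$, the endpoints of the interval $\{\theta:\alpha/2\le F(\theta)\le1-\alpha/2\}$ are within $\varepsilon$ of $\nu^\top Y\pm z_{1-\alpha/2}$. In particular, MRT is $(2z_{1-\alpha/2}+2\varepsilon)$-short.*

*Proof.* The conditional density of $\nu^\top Y$ is proportional to $\phi(t-\theta)\Lambda(t)$ at $\theta=\nu^\top\mu$, which gives uniformity. These densities form an exponential family, so $F$ is continuous and strictly decreasing.

By Lemma 4.1, $\Lambda(t)e^{\varepsilon t}$ is nondecreasing and $\Lambda(t)e^{-\varepsilon t}$ is nonincreasing. The conditional law thus lies between $N(\theta-\varepsilon,1)$ and $N(\theta+\varepsilon,1)$ in likelihood ratio order. Hence

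$$\Phi(\nu^\top Y-\theta-\varepsilon)\le F(\theta)\le\Phi(\nu^\top Y-\theta+\varepsilon).$$

Setting $F(\theta)=\alpha/2$ and $F(\theta)=1-\alpha/2$ gives the claim. ∎

## 5 Agreement with the CART tree

### 5.1 Finite-sample bounds

Losing margins are measured in $\ell_1$, whereas Gaussian shifts are measured in $\ell_2$. The link between the two is a property of split contrasts: their $\ell_1$ distance is controlled by their *squared* $\ell_2$ distance.

Call $u=\psi_A-\psi_B$ a *comparison* of $S$ if $S$ splits some $P$ by $A$ and $B\in\chi_P\setminus\{A\}$. Up to a null set, CART selects $S$ on the open convex cone

$$\mathcal C_S=\{y:u^\top y>0\text{ for all comparisons }u\text{ of }S\}.$$

Let $\psi^{(l)}(S)$ be the sum of the contrasts of $S$ at depth $l$, the root having depth zero. Put

$$\kappa=\frac{2n}{m},\qquad v(S)=\sum_{l=0}^{L-1}\kappa(1+\kappa)^{L-1-l}\,\psi^{(l)}(S).$$

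**Lemma 5.1.** *Every comparison $u$ of $S$ satisfies $u^\top v(S)\ge\|u\|_1/\sqrt m$. Consequently, $y+xv(S)+h\in\mathcal C_S$ whenever $y\in\mathcal C_S$ and $\|h\|_\infty\le x/\sqrt m$.*

*Proof.* Let $u=\psi_A-\psi_B$ at a region $P$ of size $N$ and depth $l$. A candidate of size $k$ has contrast $a_k=\sqrt{(N-k)/(kN)}$ on itself and $-b_k=-\sqrt{k/((N-k)N)}$ on its complement. Here $a_k$ decreases in $k$, $b_k$ increases, and both are at least $\sqrt m/N$.

On $A\triangle B$ the two contrasts have opposite signs, so $|u_i|\ge2\sqrt m/N$. Elsewhere in $P$, $u$ takes the values $a_{|A|}-a_{|B|}$ and $b_{|B|}-b_{|A|}$, which have the same sign. Since $u$ sums to zero, at least half of its $\ell_1$ norm lies on $A\triangle B$. Therefore

$$\|u\|_1\le2\sum_{i\in A\triangle B}|u_i|\le\frac N{\sqrt m}\|u\|_2^2=\frac{2N}{\sqrt m}\,u^\top\psi_A.$$

With $w=\|u\|_1/\sqrt m$, this gives $u^\top\psi^{(l)}\ge w/\kappa$. For $j<l$, the vector $\psi^{(j)}$ is constant on $P$, so $u^\top\psi^{(j)}=0$. For $j>l$, Hölder's inequality gives $|u^\top\psi^{(j)}|\le w$. The coefficients in $v(S)$ with $j>l$ sum to $(1+\kappa)^{L-1-l}-1$. Hence $u^\top v(S)\ge w$. The last assertion follows from $|u^\top h|\le xw$. ∎

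Shifting the data along $v(S)$ thus helps $S$ in all of its comparisons at once. This lets us count the trees that nearly win using only the behavior of CART. Write $\hat v=v(\widehat S)$ and

$$M(x)=\mathbb E\exp\big(x\,\hat v^\top\xi-x^2\|\hat v\|_2^2/2\big).$$

**Proposition 5.2.** *For every design, mean and depth, and every $\delta>0$,*

$$\mathbb P[\widetilde S\ne\widehat S]\le\int_0^\infty\lambda e^{-\lambda x}\{M(x)-1\}\,dx,\tag{3}$$

$$\mathbb P[Y-\delta\hat v\notin\mathcal C_{\widehat S}]\le\delta\,\mathbb E\,\hat v^\top\xi+\tfrac12\delta^2\,\mathbb E\|\hat v\|_2^2.\tag{4}$$

*Proof.* A Gaussian change of mean in each summand gives, for all real $x$,

$$\sum_S\mathbb P[Y+xv(S)\in\mathcal C_S]=\sum_S\mathbb E\Big[1\{Y\in\mathcal C_S\}\,e^{xv(S)^\top\xi-x^2\|v(S)\|_2^2/2}\Big]=M(x).\tag{5}$$

Let $D_S$ be the largest losing margin among the splits of $S$, evaluated at $Y$. If $D_S<x$, Lemma 5.1 gives $Y+xv(S)\in\mathcal C_S$. Since $D_{\widehat S}=0$, for $x>0$ we obtain

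$$\mathbb E\,\#\{S\ne\widehat S:D_S<x\}\le M(x)-1.$$

By (1),

$$\mathbb P[\widetilde S=S\mid Y]\le e^{-\lambda D_S}=\int_0^\infty\lambda e^{-\lambda x}1\{D_S<x\}\,dx.$$

Summing over $S\neq\widehat S$ and taking expectations proves (3).

For (4), note that $Y-\delta v(S)\in\mathcal C_S$ implies $\widehat S=S$. By (5), $\mathbb P[Y-\delta\hat v\in\mathcal C_{\widehat S}]=M(-\delta)$. Now apply $e^z\ge1+z$. ∎

In the other direction, a short method must sometimes overrule CART when the data are close to a selection boundary. For a leaf $R$ of $S$, define the interval

$$J_{S,R}=\{t:\mu+P^\perp_{\nu_R}\xi+t\nu_R\in\mathcal C_S\}.$$

Let $E(b,\delta)$ be the event that some leaf $R$ of $\widehat S$ has the following three properties: $|\nu_R^\top\xi|\le b$; $J_{\widehat S,R}$ has length at least $\delta$; and $J_{\widehat S,R}$ has an endpoint in $[-b,b]$. Let $\Gamma$ be the smallest value of $\psi_A^\top Y$ over the splits of $\widehat S$.

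**Proposition 5.3.** *Let $b>0$ and $0<\delta\le1$. There are $c>0$ and $b'<\infty$, depending only on $(K,\alpha,b,\delta,L)$, such that every $K$-short method overrules CART with probability at least $c\,\mathbb P[E(b,\delta)]$. Every unsigned $K$-short method does so with probability at least $c\{\mathbb P[E(b,\delta)]-\mathbb P[\Gamma<b']\}$.*

The proof is in Supplement B.

### 5.2 When the CART tree can be kept

From now on $p$ and $L$ are fixed, and $m\ge\rho n$ for a fixed $\rho>0$. The design and the mean may change arbitrarily with $n$.

The quantity $\mathbb E[\psi^{(l)}(\widehat S)^\top\xi]$ is the *winner's curse* at depth $l$. It is the expected total amount, in standard errors, by which the CART splits at that depth overstate their true contrasts.

**Theorem 5.4.** *For any sequence of designs and means, the following are equivalent.*

- (a) *For every $\varepsilon>0$, MRT satisfies $\mathbb P[\widetilde S=\widehat S]\to1$.*
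- (b) *For some $K<\infty$, some sequence of $K$-short methods satisfies $\mathbb P[S'=\widehat S]\to1$.*
- (c) *The winner's curse tends to zero at every depth $l<L$.*

*If $\Gamma\to\infty$ in probability, the equivalence also holds with unsigned methods in (b).*

The methods in (b) may be tailored to the given sequence of means, and $K$ may be arbitrarily large. MRT needs neither advantage. A diagonal argument also shows that (a) persists for some $\varepsilon_n\to0$. So whenever the CART tree is compatible with bounded intervals, it is compatible with asymptotically Wald intervals.

For a concrete case, let the $X_i$ be i.i.d. from a law $\Pi$ with atomless marginals, independently of $\xi$. Let $\mu_i=f(X_i)$ with $f$ bounded and measurable, and let $m=\lceil\rho n\rceil$ with $\rho<1/2$. The *population tree* splits a box $P$ by maximizing

$$\sqrt{\Pi(A)\Pi(P\setminus A)/\Pi(P)}\;\big\{\mathbb E[f\mid A]-\mathbb E[f\mid P\setminus A]\big\}$$

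over axis-aligned splits that leave mass at least $\rho$ on each side. Call this tree *unique* if each maximizer is unique up to null sets and no node of depth less than $L$ has mass exactly $2\rho$.

**Corollary 5.5.** *If the population tree is unique, then (a) holds for almost every design sequence.*

The corollary needs no smoothness of $f$. The CART cut points may fluctuate over many observations from one sample to the next, and MRT still selects the very same ones. The theorem and the corollary are proved in Supplement B.

### 5.3 Optimal rates and comparison with existing randomizations

Let $L=1$, and let $\psi_0$ maximize $\psi_B^\top\mu$ over the candidates. Write $s_B=\|\psi_B-\psi_0\|_2$ and $\Delta_B=(\psi_0-\psi_B)^\top\mu$. We say that the split has *resolution* $r=r_n\to0$ if, for a constant $c_1>0$:

- (R1) $\Delta_B\ge c_1s_B^2/r$ whenever $s_B\ge r$;
- (R2) some $B$ has $s_B\ge c_1r$ and $\Delta_B\le s_B/c_1$.

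**Theorem 5.6.** *Suppose the split has resolution $r$. There are constants $c,C>0$, depending only on $(p,\rho,c_1)$, such that for $0<\varepsilon\le1$,*

$$\mathbb P[\widetilde S\ne\widehat S]\le Cr/\varepsilon+C\varepsilon^{-C}e^{-c\varepsilon/r}.$$

*For large $n$, every $K$-short method, signed or unsigned, overrules CART with probability at least $c'r$, where $c'>0$ depends also on $K$ and $\alpha$.*

For fixed $\varepsilon$ the two bounds match up to a constant. The step has $r=n^{-1/2}$ and the ramp has $r=n^{-1/6}$. In both cases $\varepsilon_n=1/\log n$ gives the CART tree with probability tending to one, together with asymptotically Wald intervals.

For the comparison, take the setting of the worked example with $n$ a multiple of 6. Let $\psi_k$ be the contrast of $\{i>k\}$, let $G_k=(\psi_k^\top Y)^2$, and let $\hat k$ be the CART cut.

**Theorem 5.7.** *Let $\tilde k$ be chosen by one of the following rules, with $W$ independent of $Y$.*

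- (i) *Maximize $G_k+W_k$, where the $W_k$ are i.i.d. from any law, which may depend on $n$.*
- (ii) *Run CART on $Y+\sqrt{\gamma_n}\,W$, where $W\sim N(0,I_n)$ and $\gamma_n\ge0$.*

*Suppose $\mathbb P[\tilde k=\hat k]\to1$ when $\mu_i=1\{i>n/2\}$. Let $I$ be any interval for the target of the right leaf, with coverage at least $1-\alpha$ given $\tilde k$ for every $\mu$. Then for every $K$ there is a uniformly bounded sequence of two-step signals on which*

$$\liminf_n\mathbb P[\operatorname{length}(I)>K]>0.$$

Rule (i) includes unrandomized CART, RRT at any noise level, and the exponential mechanism on gains at any nonrandom temperature. The interval may use $W$, may be conservative, and need not condition on the projection. Theorems 5.6 and 5.7 are proved in Supplements A and C.

**Scope.** Our results assume Gaussian errors of known variance and unpruned trees. The constants in Sections 5.2 and 5.3 grow with $p$, $L$ and $1/\rho$, and we make no claim about agreement in small samples. Computing the losing margins takes $|\chi_P|^2$ pairwise comparisons at a region $P$.

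---

# SUPPLEMENTARY MATERIAL

Supplement A treats a single split, Supplement B proves the results for general trees, and Supplement C treats the existing randomizations. Supplement B does not depend on the other two. Constants $c,C$ do not depend on $n$ and may change from line to line.

We use Dudley's entropy bound and Gaussian concentration in the following forms (see Boucheron et al., 2013, Chapters 13 and 5). Let $\mathcal W\subset\mathbb R^n$ be finite, with Euclidean covering numbers $N(s)$.

- **(G1)** $\mathbb E\max\{(w-w')^\top\xi:w,w'\in\mathcal W,\ \|w-w'\|_2\le\eta\}\le C\int_0^\eta\sqrt{\log 2N(s)}\,ds$.
- **(G2)** If $\|w\|_2\le s$ on $\mathcal W$, then $T=\max_ww^\top\xi$ satisfies $\mathbb Ee^{x(T-\mathbb ET)}\le e^{x^2s^2/2}$ for all real $x$.

## Supplement A. Optimal rates after a single split

Let $\hat\psi$ be the CART contrast. Put $Z=\hat\psi^\top\xi$, $Z_0=\psi_0^\top\xi$ and $H=Z-Z_0$. We have $H=(\hat\psi-\psi_0)^\top Y+\Delta_{\widehat S}$, and both terms are nonnegative. In particular $H\le 2H-\Delta_{\widehat S}$. For every candidate $B$ it follows that

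$$\big[(\psi_B-\psi_0)^\top Y\big]_+\le H\le H^*(\xi):=\max_{A}\{2(\psi_A-\psi_0)^\top\xi-\Delta_A\}.\tag{6}$$

For nested candidates of sizes $k$ and $k'$, direct calculation gives

$$\psi_A^\top\psi_B=e^{-|\tau_k-\tau_{k'}|},\qquad\tau_k=\tfrac12\log\frac{k}{n-k}.\tag{7}$$

Because $m\ge\rho n$, nested candidates satisfy $\|\psi_A-\psi_B\|_2^2\asymp|\tau_k-\tau_{k'}|\asymp|k-k'|/n$.

**Proof of Theorem 5.6.**

*Step 1: the tail of $H^*$.* The candidates form at most $2p$ chains under inclusion. By (7), those with $s_B\le s$ can be covered by $C/\eta^2$ balls of radius $\eta s$, for $0<\eta\le1$. Thus (G1) and (G2) give

$$\mathbb P\Big[\max_{s_B\le s}(\psi_B-\psi_0)^\top\xi>zs\Big]\le Ce^{-z^2/4},\qquad z\ge0.$$

Apply this to the ball $s_B\le r$ and to the shells $2^{j-1}r<s_B\le2^jr$. On the $j$th shell, (R1) gives $\Delta_B\ge c_14^{j-1}r$. For $t\ge0$,

$$\mathbb P[H^*>tr]\le Ce^{-t^2/16}+C\sum_{j\ge1}\exp\Big\{-\frac{(t+c_14^{j-1})^2}{4^{j+2}}\Big\}\le Ce^{-ct}.\tag{8}$$

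*Step 2: the upper bound.* Here $\hat v=\kappa\hat\psi$. For $x\ge0$, (6) and a change of mean give

$$M(x/\kappa)\le\mathbb E\big[e^{xZ_0-x^2/2}e^{xH^*(\xi)}\big]=\mathbb E\,e^{xH^*(\xi+x\psi_0)}\le\mathbb E\,e^{xH^*(\xi)}.$$

The last inequality holds because $(\psi_A-\psi_0)^\top\psi_0\le0$. By (8), $M(x)\le1+Cxr$ for $0\le x\le c/r$. For larger $x$, use $M(x)\le C(1+x)^C$ from Lemma B.1. Substituting both bounds into (3) gives the claim.

*Step 3: the boundary is nearby with probability at least $cr$.* By (6) and (R2), $\mathbb EH\ge cr$. By (8), $\mathbb EH^2\le Cr^2$.

Let $g$ be the odd function that equals $z$ on $[0,b]$, equals $2b-z$ on $[b,2b]$, and vanishes beyond $2b$. It is 1-Lipschitz and $\mathbb Eg(Z_0)=0$. Hence

$$\mathbb Eg(Z)\ge\mathbb EH-2\,\mathbb E\big[H\,1\{|Z_0|+H>b\}\big]\ge cr/2$$

for a large constant $b$, by Cauchy–Schwarz.

By Lemma 5.1, each cone $\mathcal C_S$ meets every line parallel to its own contrast in an upper half-line. So, given $\widehat S$ and the projection of $\xi$ orthogonal to $\hat\psi$, the variable $Z$ is standard normal truncated to some $(U,\infty)$. The conditional mean of $g(Z)$ is zero when $|U|>2b$ and is at most $b$ otherwise. Therefore $\mathbb P[|U|\le2b]\ge cr$.

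*Step 4: the lower bound.* Let $A$ be the set chosen by CART. Then $\nu_A=a\hat\psi+\sqrt{1-a^2}\,1_{[n]}/\sqrt n$ with $a=\sqrt{1-|A|/n}\ge\sqrt\rho$. Adding a constant to $Y$ changes no contrast, so

$$J_{\widehat S,A}=\big(\nu_A^\top\xi-(Z-U)/a,\ \infty\big).$$

The variable $\zeta=1_{[n]}^\top\xi/\sqrt n$ is independent of $(\widehat S,U,Z)$. Given $|U|\le2b$, the event $\{Z\le2b+1,\ |\zeta|\le1\}$ has probability bounded below. On it, both $\nu_A^\top\xi$ and the finite endpoint of $J_{\widehat S,A}$ are bounded by a constant $b_1$. Thus $\mathbb P[E(b_1,1)]\ge cr$.

Finally, (R1) applied to the candidate with contrast $-\psi_0$ gives $\psi_0^\top\mu\ge2c_1/r$. Since $\Gamma\ge\psi_0^\top Y$, we have $\mathbb P[\Gamma<b']\le\Phi(b'-2c_1/r)=o(r)$. Proposition 5.3 completes the proof. ∎

**The worked example.** For the step, $\Delta_B=\sqrt n\,s_B^2/4$, and a neighboring cut has $s_B\asymp n^{-1/2}$. The resolution is $n^{-1/2}$.

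For the ramp, $\psi_k^\top\mu=\sqrt n/(4\cosh\tau_k)$. Hence $\Delta_B\asymp\sqrt n\,s_B^4$ for $B=\{i>k\}$, while the complements of these sets have $\Delta_B\ge\sqrt n/4$. The resolution is $n^{-1/6}$.

For the staircase, the cuts $n/3$ and $2n/3$ both maximize $\psi_k^\top\mu$, and their contrasts are at distance one (see Step 2 of Supplement C). By (6), the winner's curse $\mathbb EH$ is at least $1/\sqrt{2\pi}$. Also $\Gamma\to\infty$ in probability. Theorem 5.4, applied along subsequences, bounds the probability of overruling CART away from zero.

## Supplement B. Proofs of main results

**Proof of Proposition 5.3.** Fix $S$, a leaf $R$, and the value of $P^\perp_{\nu_R}\xi$. Suppose that $J=J_{S,R}$ has length at least $\delta$ and an endpoint $t_0\in[-b,b]$. By reflection, take $t_0$ to be the left endpoint. Let $\Lambda(t)\in[0,1]$ be the probability that the method reports $S$ at $\mu+P^\perp_{\nu_R}\xi+t\nu_R$. We first show that, for almost every such projection,

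$$\eta:=\int|\Lambda-1_J|\,\phi\ge c_0(K,\alpha,b,\delta)>0.\tag{9}$$

This is immediate if $\Lambda=0$ almost everywhere. Otherwise, let $P_\theta$ and $Q_\theta$ be the laws with densities proportional to $\phi(t-\theta)\Lambda(t)$ and $\phi(t-\theta)1_J(t)$. Put

$$\beta=\frac{4K}{1-2\alpha},\qquad\theta_1=-b-\beta,\qquad\theta_2=\theta_1-2K.$$

The means $\mu+\theta_1\nu_R$ and $\mu+\theta_2\nu_R$ give the same law to the projection. No interval of length $K$ covers both of their targets. By (2), covering the first target has conditional probability at least $1-\alpha$ under the first mean and at most $\alpha$ under the second. Hence $\mathrm{TV}(P_{\theta_1},P_{\theta_2})\ge1-2\alpha$.

Under $Q_{\theta_1}$, the variable $t-t_0$ is smaller in likelihood ratio order than an exponential of rate $\beta$, so its mean is at most $1/\beta$. Also $dQ_{\theta_2}/dQ_{\theta_1}\ge e^{-2K(t-t_0)}\ge1-2K(t-t_0)$. Therefore

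$$\mathrm{TV}(Q_{\theta_1},Q_{\theta_2})\le(\theta_1-\theta_2)/\beta=(1-2\alpha)/2.\tag{10}$$

By the triangle inequality, some $\theta\in\{\theta_1,\theta_2\}$ satisfies

$$\frac{1-2\alpha}4\le\mathrm{TV}(P_\theta,Q_\theta)\le\frac{\int|\Lambda-1_J|\,\phi(t-\theta)\,dt}{\int_J\phi(t-\theta)\,dt}\le\frac{e^{\theta^2/2}\sqrt\eta}{\delta\,\phi(b+1+|\theta|)}.$$

The last step uses Cauchy–Schwarz and $|\Lambda-1_J|\le1$. This proves (9).

The average of $\eta$ over all projections is $\mathbb P[\{S'=S\}\triangle\{\widehat S=S\}]$. By (9), this is at least $c_0$ times the probability that $\widehat S=S$ and $R$ witnesses $E(b,\delta)$. Summing over the at most $2^L$ leaves and over $S$ gives $2^{L+1}\mathbb P[S'\ne\widehat S]\ge c_0\mathbb P[E(b,\delta)]$.

For an unsigned method, let $\Lambda$ be the probability of reporting the unsigned version of $S$. Let $J'$ be the set of $t$ at which CART produces that unsigned tree. Suppose the line has a point of $J\cap[-b,b]$ at which all contrasts of $S$ are at least $b'$. These contrasts remain positive for $|t|<b'-b$, so $J'$ and $J$ agree on that range. The proof of (9) applies unchanged to this $\Lambda$, and

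$$\int|\Lambda-1_{J'}|\,\phi\ge c_0-2\bar\Phi(b'-b)\ge c_0/2$$

for large $b'$. Sum as before over $E(b,\delta)\cap\{\Gamma\ge b'\}$, counting each unsigned tree at most $2^{2^L}$ times. ∎

**Lemma B.1.** *Let $\mathcal V$ consist of the vectors $v(S)$, $\psi^{(l)}(S)$ and $\nu_R$, over all trees, depths and leaves. There is $C=C(p,L,\rho)$ such that, for $0<\eta\le1$ and $x\ge0$,*

$$\mathbb E\max_{w\in\mathcal V}(w^\top\xi)^2\le C,\qquad\mathbb E\max_{\substack{w,w'\in\mathcal V\\\|w-w'\|_2\le\eta}}(w-w')^\top\xi\le C\sqrt\eta,\qquad M(x)\le C(1+x)^C.$$

*Proof.* Each $w\in\mathcal V$ is a sum of at most $2^L$ terms $a\,1_R/\sqrt n$ with $|a|\le C$. Each $R$ is an intersection of $2p$ coordinate half-spaces, one from each of $2p$ chains. Keeping one member of a chain for each range of $\eta^2n$ sizes approximates every member to within $\eta^2n$ observations. Discretizing the coefficients as well gives $N(\eta)\le(C/\eta)^C$. The first two bounds follow from (G1) and (G2).

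Let $\{w_j\}\subset\mathcal V$ be an $\eta$-net. For any $w$,

$$xw^\top\xi-\tfrac{x^2}2\|w\|_2^2\le xw_j^\top\xi-\tfrac{x^2}2\|w_j\|_2^2+x(w-w_j)^\top(\xi-xw_j).$$

The exponential of the first two terms on the right is a likelihood ratio under which $\xi-xw_j$ is standard normal. Maximize over $w$ within $\eta$ of $w_j$, sum over $j$, and apply (G2). This gives

$$M(x)\le(C/\eta)^C\exp(Cx\sqrt\eta+x^2\eta^2/2).$$

Take $\eta=(1+x)^{-2}$. ∎

**Proof of Theorem 5.4.** Theorem 4.2 gives (a) ⇒ (b). Forgetting the signs preserves both (2) and agreement, so this also holds in the unsigned case.

*(b) ⇒ (c).* Fix $x>0$. By Lemma B.1 and (4), with probability at least $1-C/b^2-C\delta$ we have both $\max_R|\nu_R^\top\xi|\le b$ and $Y-\delta\hat v\in\mathcal C_{\widehat S}$. On this event Lemma 5.1 gives $Y\pm\delta\nu_R\in\mathcal C_{\widehat S}$, so every $J_{\widehat S,R}$ has length at least $\delta$. If in addition one of the points $Y\pm x\nu_R$ lies outside $\mathcal C_{\widehat S}$, then $E(b+x,\delta)$ occurs.

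By (b) and Proposition 5.3, $\mathbb P[E(b+x,\delta)]\to0$. In the unsigned case this uses $\Gamma\to\infty$. Letting $b\to\infty$ and $\delta\to0$, we conclude that for every $x$,

$$\mathbb P\big[Y\pm x\nu_R\in\mathcal C_{\widehat S}\text{ for all leaves }R\text{ of }\widehat S\big]\to1.$$

The vector $w=\psi^{(l)}(\widehat S)$ is constant on leaves, so $w=\sum_Ra_R\nu_R$ with $\sum_R|a_R|\le2^L$. By convexity of $\mathcal C_{\widehat S}$, $\mathbb P[Y\pm xw\in\mathcal C_{\widehat S}]\to1$ for every $x$.

Trees with $w=0$ contribute nothing to the winner's curse. Otherwise $1\le\|w\|_2\le C$. Given $\widehat S$ and the projection orthogonal to $w$, the variable $w^\top\xi/\|w\|_2$ is standard normal truncated to an interval. This variable is tight, so the previous paragraph shows that the ends of the interval tend to $-\infty$ and $+\infty$ in probability. The conditional mean of $w^\top\xi$ therefore tends to zero in probability. It is bounded in $L^2$ by Lemma B.1, and (c) follows.

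*(c) ⇒ (a).* The contrasts of a tree are orthogonal, so $1\le\|\hat v\|_2\le C$. By Lemma 5.1, $\mathcal C_S$ meets every line parallel to $v(S)$ in an upper half-line. Given $\widehat S$ and the projection orthogonal to $\hat v$, the variable $\hat v^\top\xi/\|\hat v\|_2$ is thus standard normal truncated to some $(U,\infty)$. By (c),

$$\mathbb E\big[\|\hat v\|_2\,\phi(U)/\bar\Phi(U)\big]=\mathbb E\,\hat v^\top\xi\to0.$$

The normal hazard function is positive and increasing, so $U\to-\infty$ in probability.

The same conditioning gives, for $x\ge0$,

$$M(x)=\mathbb E\big[\bar\Phi(U-x\|\hat v\|_2)/\bar\Phi(U)\big].$$

The ratio lies between $1$ and $1/\bar\Phi(U)$, so it tends to one in probability. It is a conditional expectation of the variable defining $M(x)$, whose second moment is at most $e^{Cx^2}M(2x)$. By Lemma B.1 the ratio is therefore uniformly integrable, and $M(x)\to1$ for each $x$. Since $M(x)\le C(1+x)^C$, dominated convergence in (3) proves (a). ∎

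**Proof of Corollary 5.5.** By the Glivenko–Cantelli theorem for boxes, almost every design sequence has the following property: the empirical mass of a box, and the empirical integral of $f$ over it, converge uniformly to their population values. Fix such a sequence. Boxes pick out at most $(n+1)^{2p}$ index sets, so $\max_R|n^{-1}\sum_{i\in R}\xi_i|\to0$ in probability. By the subsequence criterion, we may treat this convergence as deterministic.

We show by induction on depth that the sample regions converge to the population regions in $\Pi$-measure of the symmetric difference. Suppose $P_n\to P$ at a depth less than $L$. If $\Pi(P)<2\rho$, then $P_n$ is eventually a leaf. If $\Pi(P)>2\rho$, atomlessness gives two facts.

- Every admissible split of $P$ is a limit of admissible splits of $P_n$, since its threshold can be perturbed to leave mass strictly above $\rho$ on both sides.
- Every sequence of admissible splits of $P_n$ has a subsequence converging to an admissible split of $P$, by compactness of thresholds in $[-\infty,\infty]$.

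Along such sequences, $n^{-1/2}\psi_A^\top Y$ converges to the population criterion. Uniqueness then forces the sample maximizer to converge, which completes the induction.

The same argument applies to a CART tree $S^0$ grown on the noiseless responses $\mu$. Hence $w=\psi^{(l)}(\widehat S)-\psi^{(l)}(S^0)$ satisfies $\|w\|_2\to0$ in probability. Since $S^0$ is nonrandom, the winner's curse equals $\mathbb E\,w^\top\xi$. By Lemma B.1,

$$|\mathbb E\,w^\top\xi|\le C\sqrt\eta+C\,\mathbb P[\|w\|_2>\eta]^{1/2}$$

for every $\eta\in(0,1]$. This proves (c), and hence (a). ∎

## Supplement C. Noise on the gains or on the responses

**Proof of Theorem 5.7.** By (7) and a union bound, for any fixed cut $k_0$,

$$\mathbb P\Big[|(\psi_k-\psi_{k_0})^\top\xi|>\frac{s|k-k_0|}{\sqrt n}\text{ for some }k\text{ with }|k-k_0|\ge j_0\Big]\le4\sum_{j\ge j_0}e^{-cs^2j}.\tag{11}$$

Also $\max_k|\psi_k^\top\xi|=O_P(\sqrt{\log n})$. Let $g_1\le\dots\le g_N$ be the ordered gaps $G_{\hat k}-G_k$ over the $N$ cuts $k\ne\hat k$.

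*Step 1: agreement on the step forces small noise.* For the step, $\psi_k^\top\mu=\frac{\sqrt n}2e^{-|\tau_k|}$. With $k_0=n/2$, this gives $(\psi_{k_0}-\psi_k)^\top\mu\asymp|k-k_0|/\sqrt n$. With probability tending to one, all $\psi_k^\top Y$ are positive and of order $\sqrt n$.

Apply (11) twice. Small $s$ and large $j_0$ give $|\hat k-k_0|<j_0$. Large $s$ and $j_0=1$ give $|(\psi_k-\psi_{k_0})^\top Y|\le C|k-k_0|/\sqrt n$ for all $k$. For large $n$, these statements hold together with probability at least $1/2$. On that event $G_{\hat k}-G_k\le C(1+|k-k_0|)$, so $g_j\le C_0j$ for all $j$ and a constant $C_0$.

Under rule (i), relabel the i.i.d. noise variables by the rank of their cuts. On the event above, the conditional probability of agreement is at most

$$q_n=\mathbb P[W_j-W_0\le C_0j\text{ for }1\le j\le N].$$

The hypothesis therefore forces $q_n\to1$.

Under rule (ii), on the same event the runner-up $k'$ has $(\psi_{\hat k}-\psi_{k'})^\top Y\le C/\sqrt n$, while $\|\psi_{\hat k}-\psi_{k'}\|_2\ge c/\sqrt n$. The sum and the difference of these two contrasts are orthogonal. With probability at least $\frac12\bar\Phi(C/\sqrt{\gamma_n})$, the added noise keeps the sum positive and reverses the sign of the difference, so that $\tilde k\neq\hat k$. The hypothesis therefore forces $\gamma_n\to0$.

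*Step 2: small noise leaves a sharp boundary between two steps.* Let $k_1=n/3$, $k_2=2n/3$ and $e=\psi_{k_1}-\psi_{k_2}$. By (7), $\psi_{k_1}^\top\psi_{k_2}=1/2$, so $\|e\|_2=1$. For constants $a>0$ and $\theta$, consider the bounded two-step signal

$$\mu_\theta=a\sqrt n\,(\psi_{k_1}+\psi_{k_2})+\theta e.$$

Then $V=e^\top Y\sim N(\theta,1)$. The projection $P_e^\perp Y$ is independent of $V$, with a law free of $\theta$.

The function $\tau\mapsto\exp(-|\tau-\tau_{k_1}|)+\exp(-|\tau-\tau_{k_2}|)$ has equal maxima at $\tau_{k_1}$ and $\tau_{k_2}$. It is strictly convex between them and decays exponentially outside them. On a bounded range, it thus falls below its maximum by at least a constant times the distance to the nearer peak.

Let $k_*$ be whichever of $k_1,k_2$ is nearer to $k$. The term $\theta e$ changes $(\psi_{k_*}-\psi_k)^\top\mu_\theta$ by only $O(|k-k_*|/n)$. Apply (11) at both peaks, with $s$ a small multiple of $a$ and $j_0=1$. With probability at least $1-\eta(a)-o(1)$, where $\eta(a)\to0$ as $a\to\infty$, we have for all $k$

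$$\psi_k^\top Y\ge ca\sqrt n,\qquad(\psi_{k_*}-\psi_k)^\top Y\ge ca|k-k_*|/\sqrt n,\qquad|V|\ge n^{-1/4}.$$

On this event, $\hat k=k_1$ if $V>0$ and $\hat k=k_2$ otherwise. For large $n$, every losing cut has a gap of at least $ca^2\max(1,|k-k_*|)$. At most $5j$ losing cuts have $\max(1,|k-k_*|)\le j$. Hence $g_j\ge ca^2j/5>C_0j$ for all $j$, once $a$ is large.

Rule (i) then agrees with CART with conditional probability at least $q_n\to1$. For rule (ii), apply the same description to the perturbed responses. Their projection on $e$ has the sign of $V$ with probability tending to one, since $\gamma_n\to0$. In both cases,

$$\mathbb P_{\mu_\theta}\big[\{\tilde k=k_1\}\triangle\{V>0\}\big]\le\eta(a)+o(1).\tag{12}$$

*Step 3: the sharp boundary forces long intervals.* Take $\theta_1=-8K/(1-2\alpha)$ and $\theta_2=\theta_1-4K$. For $R=\{i>k_1\}$ we have $\nu_R^\top e=1/(2\sqrt3)$. The two targets therefore differ by $2K/\sqrt3>K$.

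Consider the joint law of $Y$ and all external randomness given $V>0$. By the calculation leading to (10), its versions under $\theta_1$ and $\theta_2$ are within $(1-2\alpha)/2$ in total variation.

By (12), we can choose $a$ so large that two further statements hold for large $n$. First, conditioning on $\tilde k=k_1$ in place of $V>0$ changes each of these laws by at most $(1-2\alpha)/8$. Second, $\mathbb P_{\mu_{\theta_1}}[\tilde k=k_1]\ge\Phi(\theta_1)/2$.

Under $\mu_{\theta_1}$ and given $\tilde k=k_1$, the interval $I$ then contains both targets with probability at least $1-2\alpha-\frac34(1-2\alpha)$. Consequently

$$\liminf_n\mathbb P_{\mu_{\theta_1}}[\operatorname{length}(I)>K]\ge\frac{(1-2\alpha)\,\Phi(\theta_1)}{8}>0.\qquad∎$$
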